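# On Function Classification from Discrete and Noisy Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a random function in a Hölder ball of order $\alpha$ on $[0,1]^d$, and let $Y$ be a binary label with a Hölder regression function. Each of the $n$ training functions is recorded at only $p$ random points, with centered errors of unknown distribution. We determine the minimax excess probability of error, up to constant factors, for all $n$ and $p$ and all $\alpha\neq d$. The rate changes form at $\alpha=d$. Below this value, $\log n$ noisy points per function are as good as exact functions, up to a power of $\log\log n$. Above it, they are not. Every rule that estimates the training functions and then takes a local vote is suboptimal when $p\to\infty$ and $p=o((\log n)^{1+2\alpha/d})$. The optimal rate is reached by a kernel rule which estimates the kernel weights directly.

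*Index Terms* — Classification, kernel rule, functional data, measurement errors, minimax rate.

*AMS Classification*: 62G08, 62H30, 62R10.

## 1 Introduction

A growth curve, a spectrum or an image reaches the statistician as a finite list of inexact values. Abraham, Biau and Cadre [1] studied the moving window rule for exactly observed functions, and asked what becomes of classification when the functions must be estimated from such lists. We answer this question for their main example, the Hölder balls.

Let $\Xi=[0,1]^d$, $\alpha>0$, $\underline\alpha=\lceil\alpha\rceil-1$ and $\gamma=\alpha/d$. Denote by $\mathcal H$ the set of functions on $\Xi$ whose derivatives of order $0,\dots,\underline\alpha$ are bounded by 1, those of order $\underline\alpha$ being $(\alpha-\underline\alpha)$-Hölder with constant 1. Let $X$ be a random function with law $\mu$, let $Y\in\{0,1\}$ be its label, and put $\eta(x)=\mathbf P\{Y=1|X=x\}$. Fix $0<\beta\le1$ and an $L_s$ norm, $1\le s\le\infty$. We assume that

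$$X\in\mathcal H\quad\text{and}\quad|\eta(x)-\eta(x')|\le\|x-x'\|_s^\beta\ \text{ for } x,x'\in\mathcal H.\tag{A1}$$

The law $\mu$ is otherwise arbitrary. A training function is seen only through a *record* $O=((T_1,Z_1),\dots,(T_p,Z_p))$. Given $X$, the pairs $(T_j,Z_j)$ are independent, the record is independent of $Y$, and

$$T_j\text{ is uniform on }\Xi,\qquad \mathbf E[Z_j|X,T_j]=X(T_j),\qquad \operatorname{Var}(Z_j|X,T_j)\le1.\tag{A2}$$

The law of the errors is unknown and may depend on $X$ and $T_j$.

From independent copies $(O_1,Y_1),\dots,(O_n,Y_n)$ of $(O,Y)$ one builds a possibly randomized classifier $g_n:\mathcal H\to\{0,1\}$. Its probability of error $\mathbf EL_n=\mathbf P\{g_n(X)\ne Y\}$ is compared with the error $L^*$ of the Bayes rule $g^*=\mathbf 1_{\{\eta>1/2\}}$. Our object is

$$\mathcal R(n,p)=\inf_{g_n}\ \sup\ (\mathbf EL_n-L^*),$$

the supremum being over all distributions satisfying (A1) and (A2). As is usual with errors in variables, the classifier is evaluated on an exact function. A query which is itself sampled is treated in Theorem 3.3.

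One function can be recovered from its record with accuracy $p^{-\gamma/(2\gamma+1)}$ (Stone [18]). Exactly observed functions lead to rates of the form $(\log n)^{-\gamma\beta}$ (Biau, Cérou and Guyader [4], Meister [16]). This suggests that $\mathcal R(n,p)^{1/\beta}$ has order $p^{-\gamma/(2\gamma+1)}+(\log n)^{-\gamma}$. We prove that the true order is, with $\ell=\log n$,

$$r_{n,p}=\begin{cases}\left(\dfrac1p+\dfrac{\log(e+\ell^{2\gamma+1}/p)}{\ell}\right)^{\gamma}&\text{if }\gamma<1,\\[3mm] \dfrac1p+\dfrac1\ell\left(\dfrac\ell p\right)^{\frac{\gamma-1}{2\gamma}}+\dfrac1{\ell^{\gamma}}&\text{if }\gamma>1.\end{cases}\tag{1.1}$$

Thus a classifier can be learned at a resolution much finer than that at which any single training function can be seen.

Transitions between sparse and dense sampling are known for mean estimation (Cai and Yuan [5]) and for classification under structural assumptions on the decision boundary [22]. Rules built on reconstructed curves are studied by Carroll, Delaigle and Hall [6] and by Forzani, Fraiman and Llop [10]. Deconvolution in finite dimension, with a known error law, is treated by Fan and Truong [9] and by Loustau and Marteau [14]. Guha Niyogi and Dey [11] obtain logarithmic rates for an estimator with contaminated covariates in a Banach space, and Liu [13] gives sharp rates for exact covariates under a fixed product law. The closest results are those of Tian, Kong and Valiant [19] and Vinayak, Kong, Valiant and Kakade [20]. They estimate the law of a random number from $n$ groups of $p$ coin tosses, and their rate $1/p+1/\sqrt{p\log n}$ is the formal limit of (1.1) as $\gamma\to\infty$. We know of no earlier matching bounds in $n$ and $p$ for the present model.

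Several of our tools are borrowed. Polynomial approximation paired with moment matching goes back to Lepski, Nemirovski and Spokoiny [12]. Lemma 4.3 is a truncated form of the Poisson estimator (see [3]), and analytic continuation has a similar role in population recovery [17]. Lemma 4.1 combines an idea of Yudin [21] with the finite propagation method of [7].

Section 2 shows that voting among estimated functions can never beat the accuracy available for a single function. Section 3 describes the optimal rule and states the results, which are proved in Section 4. Throughout, $c$ and $C$, with or without indices, are positive constants depending only on $\alpha,d,\beta$, and $\asymp$ denotes equality up to such constants.

## 2 Suboptimality of rules based on estimated functions

Call $g_n$ a *voting rule* if

$$g_n(x)=1\iff\sum_{i=1}^n w_i(x)(2Y_i-1)>0,$$

where the weights $w_i(x)\ge0$ may depend on $x$, on all the records and on auxiliary randomness, but not on the labels. This covers the moving window, nonnegative kernel and nearest neighbor rules, applied in any metric to functions reconstructed from the records in any way.

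**Proposition 2.1** *For all $n,p\ge1$ and every voting rule, some distribution satisfying* (A1) *and* (A2) *has $\mathbf EL_n-L^*\ge c\,p^{-\beta\gamma/(2\gamma+1)}$.*

**Preliminaries** The following constructions will be used again in Section 4.

By the Gilbert–Varshamov bound [15], there are $c_0$ and $m^\circ$ with the following property. For $m\ge m^\circ$, each of $\mathbb F_2^m$ and $\mathbb F_3^m$ has a subspace of codimension at most $m/10$ whose nonzero elements have at least $c_0m$ nonzero coordinates. We call these subspaces the binary and ternary codes. An integer $m\ge m^\circ$ is *admissible* if it is a $d$-th power. Every interval $[y,Cy]$ with $y\ge1$ contains an admissible integer.

For admissible $m$, cut $\Xi$ into $m$ equal cubes. Place in the $k$-th cube a rescaled copy $\varphi_k$ of a fixed smooth bump with values in $[0,1]$. For $v\in[-1,1]^m$ put $x_v=c_1m^{-\gamma}\sum_kv_k\varphi_k$. If $c_1$ is small enough, then

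$$x_v\in\mathcal H,\qquad\|x_v\|_\infty\le m^{-\gamma}/2,\qquad\|x_v-x_{v'}\|_1=c_2m^{-\gamma-1}|v-v'|_1.\tag{2.1}$$

Suppose that $\mu$ has finite support, that each support point carries a sign $\omega_x$, and that points of opposite signs are at $L_1$ distance at least $\varepsilon$, where $\varepsilon\le1$. Put $b=\varepsilon^\beta/2$ and $\eta(x)=(1+b\omega_x)/2$. By McShane's extension theorem, $\eta$ extends to $\mathcal H$ so that (A1) holds. By Theorem 2.2 of [8],

$$\mathbf EL_n-L^*=b\,\mathbf P\{g_n(X)\ne g^*(X)\}.\tag{2.2}$$

Finally, the errors are called *binary* if $Z_j=\pm1$ with probabilities $(1\pm X(T_j))/2$. They satisfy (A2), and the likelihood of the record given $X=x$ is $\mathcal L_x=\prod_j(1+Z_jx(T_j))$.

**Example** Identify $\mathbb F_3$ with $\{-1,0,1\}$. Let $V$ be uniform on the ternary code, let $X=x_V$, and take binary errors. Distinct support points are at distance at least $\varepsilon=cm^{-\gamma}$.

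Call a codeword *good* if it has at least $m/5$ zeros. Each coordinate of $V$ vanishes with probability at least $1/3$, so $V$ is good with probability at least $1/6$.

Fix a good $v$. The codewords $v'$ supported by the zeros of $v$ form a subspace with at least $3^{m/10}$ elements. For each of them, the real vectors $v\pm v'$ are codewords. Since $x_v$ and $x_{v'}$ have disjoint supports,

$$\mathcal L_{x_{v+v'}}\mathcal L_{x_{v-v'}}=\mathcal L_{x_v}^2\prod_j\big(1-x_{v'}(T_j)^2\big)\ge\mathcal L_{x_v}^2\,e^{-2pm^{-2\gamma}}.$$

The arithmetic–geometric mean inequality gives $\sum_{v'}\mathcal L_{x_{v+v'}}\ge3^{m/10}e^{-pm^{-2\gamma}}\mathcal L_{x_v}$. Choose $m\asymp p^{1/(2\gamma+1)}$ so large that this factor is at least 8. Then, *whatever the record*,

$$\mathbf P\{V=v|O\}\le1/8.\tag{2.3}$$

Draw the signs independently, each equal to $+1$ with probability $1/8$. Condition on the query being $x_v$ with $v$ good, on its sign being $+1$, and on the records and the auxiliary randomness. The weights are now fixed. By (2.3), each training function $X_i$ has sign $+1$ with probability at most $1/4$. Markov's inequality then shows that $\sum_iw_i\omega_{X_i}\le0$ with probability at least $1/2$.

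On this event, condition further on the $X_i$ and on all the signs. The vote $\sum_iw_i(2Y_i-1)$ has nonpositive mean. Let $S$ be its centered version and $\sigma^2=\mathbf ES^2$. Since $b\le1/2$, the summands have kurtosis at most 3, so $\mathbf ES^4\le3\sigma^4$. By the Hölder and Cauchy–Schwarz inequalities,

$$\sigma/\sqrt3\le\mathbf E|S|=2\mathbf ES^-\le2\sigma\,\mathbf P\{S\le0\}^{1/2}.$$

Hence $\mathbf P\{S\le0\}\ge1/12$, which is also true when $\sigma=0$. When $S\le0$, the rule answers 0 whereas $g^*$ answers 1.

Averaged over the signs, $\mathbf P\{g_n(X)\ne g^*(X)\}$ is therefore at least $\frac16\cdot\frac18\cdot\frac12\cdot\frac1{12}$. Proposition 2.1 follows from (2.2). ■

## 3 Optimal classification of sampled functions

### 3.1 Notation and construction of the rule

Write $m_\nu=2^{\nu d}$ and $\langle u,x\rangle=\int_\Xi ux$, also for complex $u$. Let $E_\nu$ be the space of functions which are polynomial of degree at most $\underline\alpha$ on each dyadic cube of side $2^{-\nu}$, with $E_{-1}=\{0\}$. The orthogonal projections $\Pi_\nu$ onto $E_\nu$ are uniformly bounded for the supremum norm. Taylor's formula therefore gives $\|x-\Pi_\nu x\|_\infty\le Cm_\nu^{-\gamma}$ on $\mathcal H$.

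Rescaling a fixed basis to each cube (Alpert [2]) gives an orthonormal basis $\psi_{\nu1},\dots,\psi_{\nu D_\nu}$ of $E_\nu\ominus E_{\nu-1}$ such that

$$D_\nu\le Cm_\nu,\qquad\|\psi_{\nu k}\|_1\le Cm_\nu^{-1/2},\qquad\sum_k|\psi_{\nu k}|\le Cm_\nu^{1/2}.$$

Hence, for a suitable constant $A$, the vector

$$\Theta_\nu(x)=A^{-1}m_\nu^{\gamma+1/2}\big(\langle\psi_{\nu k},x\rangle\big)_{k\le D_\nu}$$

belongs to $[-1,1]^{D_\nu}$ for all $x\in\mathcal H$. Moreover, for $J\ge0$ and $x,x'\in\mathcal H$,

$$\|x-x'\|_\infty\le Cm_J^{-\gamma}+C\sum_{\nu\le J}m_\nu^{-\gamma}|\Theta_\nu(x)-\Theta_\nu(x')|_\infty.\tag{3.1}$$

Fix $J$ and smoothing factors $h_0,\dots,h_J\in(0,1]$, and put $\Theta=(\Theta_\nu)_{\nu\le J}$. Let $U=(h_\nu U_\nu)_{\nu\le J}$, where the $U_\nu$ are independent vectors given by Lemma 4.1 in dimension $D_\nu$. Modulo $2\pi$, and with respect to the uniform probability on the torus, $U$ has the density

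$$K(\theta)=\sum_{\xi\in\Omega}\kappa(\xi)e^{-\mathrm i\xi\cdot\theta},\qquad\kappa(\xi)=\mathbf Ee^{\mathrm i\xi\cdot U}.$$

Here $\Omega$ is the set of integer vectors $\xi=(\xi_\nu)_{\nu\le J}$ with $|\xi_\nu|_2\le4\pi\sqrt{D_\nu}/h_\nu$ for all $\nu$.

The kernel weight $K(\theta-\Theta(X_i))$ cannot be observed. In Section 4.2 we choose $J$ and the $h_\nu$, and construct statistics $e_\xi(O)$ whose conditional mean is very close to $e^{\mathrm i\xi\cdot\Theta(X)}$. Set

$$K_i(\theta)=\operatorname{Re}\sum_{\xi\in\Omega}\kappa(\xi)e^{-\mathrm i\xi\cdot\theta}e_\xi(O_i).$$

Draw $U$ independently of everything else and define

$$g_n(x)=1\iff\sum_{i=1}^n(2Y_i-1)K_i\big(\Theta(x)+U\big)>0.\tag{3.2}$$

The estimated weights take both signs and are individually very inaccurate. Their errors cancel in the sum.

### 3.2 Examples

We take $\beta=1$ and read off (1.1).

• Let $d=1$, $\alpha=1/2$ and $p\asymp\log n$. The optimal excess error has order $(\log\log n/\log n)^{1/2}$, against $(\log n)^{-1/2}$ for exact curves. No voting rule improves on $(\log n)^{-1/4}$.

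• Let $d=1$ and $\alpha=2$. The order is $1/p$ for $p\le\ell$, then $p^{-1/4}\ell^{-3/4}$ for $\ell\le p\le\ell^5$, and finally $\ell^{-2}$. No voting rule improves on $p^{-2/5}$.

• Let $p$ be fixed and $n\to\infty$. For $\gamma\neq1$, the error which remains has order $p^{-\min(\gamma,1)}$. For $\gamma<1$ this is the accuracy of interpolation from $p$ *noiseless* values.

### 3.3 Results

In all statements, $n\ge3$ and $p\ge1$.

**Theorem 3.1** [MINIMAX RATE] *If $\gamma\ne1$, then*

$$c\,r_{n,p}^\beta\le\mathcal R(n,p)\le C\,r_{n,p}^\beta.$$

*The upper bound is attained by the rule* (3.2)*, tuned from $n,p,\alpha,d$ only. If $n,p\to\infty$, this rule also satisfies $\mathbf EL_n\to L^*$ whenever $X\in\mathcal H$ and* (A2) *holds, with no condition on $\eta$.*

*If $\gamma=1$, then $c\min(p,\ell)^{-\beta}\le\mathcal R(n,p)\le C_\delta\min(p,\ell)^{-\beta+\delta}$ for every $\delta>0$, where $C_\delta$ also depends on $\delta$.*

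One checks from (1.1) that $r_{n,p}=o(p^{-\gamma/(2\gamma+1)})$ when $p\to\infty$ and $p=o(\ell^{2\gamma+1})$. By Proposition 2.1, all voting rules are suboptimal in this range. Note also that the consistency statement needs no differentiation hypothesis such as (H2) in [1].

The next result shows that, in most cases, neither Gaussian errors nor regular sampling changes the rate.

**Theorem 3.2** [GAUSSIAN ERRORS AND REGULAR GRIDS] *Suppose that $\gamma<1$, or that $\gamma>1$ and $p\ge\ell$. Let the errors $Z_j-X(T_j)$ be known to be independent standard Gaussian variables. Let the $T_j$ be either uniform, or the points of a regular grid with $p^{1/d}$ points per side. Then the minimax excess error under* (A1) *has order $r_{n,p}^\beta$.*

Denote by $\mathcal W$ the Wasserstein distance of order 1 for the norm $\|\cdot\|_s$.

**Theorem 3.3** [ESTIMATION AND SAMPLED QUERIES] *Let $\gamma\ne1$, and assume* (A1) *and* (A2)*.*

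*(i) There are estimates $\mu_n$ and $\eta_n$ such that*

$$\mathbf E\,\mathcal W(\mu_n,\mu)\le Cr_{n,p},\qquad\mathbf E\int|\eta_n-\eta|\,\mathrm d\mu\le Cr_{n,p}^\beta.$$

*Both orders are minimax optimal.*

*(ii) Let $s\le2$, and suppose that the function to be classified is seen only through a record of $q$ points satisfying* (A2)*. Then the minimax excess error over $L^*$ has order $\big(r_{n,p}+q^{-\gamma/(2\gamma+1)}\big)^\beta$.*

**Remark 1** By part (ii), the gain over voting rules requires a query recorded more densely than the training functions. For $q=p$, the rate suggested in the introduction is the true one.

We leave three points open: the exact order at $\alpha=d$, adaptation to an unknown $\alpha$, and the rate for known Gaussian errors when $\gamma>1$ and $p<\ell$. The constants have not been optimized for practical use.

## 4 Proofs

### 4.1 Preliminary results

The first lemma provides a kernel which is concentrated in the supremum norm, with no logarithmic loss in the dimension.

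**Lemma 4.1** *For each $D\ge1$ there is a random vector $U$ in $\mathbb R^D$ such that $\mathbf E|U|_\infty$ is bounded by an absolute constant and $\mathbf Ee^{\mathrm i\xi\cdot U}=0$ for $|\xi|_2>4\pi\sqrt D$.*

**Proof** Let $\phi(y)=\prod_k\cos(\pi y_k/2)$ on $[-1,1]^D$, and $\phi=0$ elsewhere. With $R=\pi\sqrt D$, we have $\|\phi\|_2=1$ and $\|\nabla\phi\|_2=R/2$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Write $\chi(r)=\int\cos(tr)\tilde\chi(t)\,\mathrm dt$, where $\tilde\chi$ decreases rapidly. Define a real function $\psi$ by $\hat\psi(\xi)=\chi(|\xi|_2/R)\hat\phi(\xi)$. Plancherel's identity and Markov's inequality give $\|\psi\|_2^2\ge3/4$.

We have $\psi=\int\tilde\chi(t)\phi_{t/R}\,\mathrm dt$, where $\hat\phi_t(\xi)=\cos(t|\xi|_2)\hat\phi(\xi)$. The function $\phi_t$ solves the wave equation with initial position $\phi$ and zero initial velocity. It therefore vanishes outside $\{|y|_\infty\le1+|t|\}$. Since $\|\phi_t\|_2\le1$, Minkowski's inequality gives

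$$\big\|\,|y|_\infty\psi\,\big\|_2\le\int|\tilde\chi(t)|(1+|t|)\,\mathrm dt.$$

Let $U$ have density $\psi^2/\|\psi\|_2^2$. Its characteristic function is a multiple of $\hat\psi*\hat\psi$, which vanishes outside the ball of radius $4R$. ■

Introduce the resolution of the kernel and the total error of the estimated weights:

$$\rho=m_J^{-\gamma}+\sum_{\nu\le J}m_\nu^{-\gamma}h_\nu,\qquad\Delta=|\Omega|\,\big(\delta_0+\delta_1/\sqrt n\big).$$

Here $\delta_0$ and $\delta_1$ are numbers such that, for all $\xi\in\Omega$,

$$\big|\mathbf E[e_\xi(O)|X]-e^{\mathrm i\xi\cdot\Theta(X)}\big|\le\delta_0,\qquad\mathbf E|e_\xi(O)|^2\le\delta_1^2.$$

Let $W=\Theta(X)+U$ modulo $2\pi$, and let $X'$ be a conditionally independent copy of $X$ given $W$. Then $X'$ has law $\mu$.

**Lemma 4.2** *We have $\mathbf E\|X-X'\|_\infty\le C\rho$, and the rule* (3.2) *satisfies*

$$\mathbf EL_n-L^*\le\mathbf E|\eta(X)-\eta(X')|+\Delta.$$

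**Proof** On $[-1,1]$, the usual distance equals the distance modulo $2\pi$. The triangle inequality through $W$ and Lemma 4.1 give $\mathbf E|\Theta_\nu(X)-\Theta_\nu(X')|_\infty\le Ch_\nu$. The first claim follows from (3.1).

Put $\bar\eta(W)=\mathbf E[\eta(X)|W]$. The Bayes error of the pair $(W,Y)$ is $\mathbf E\min(\bar\eta,1-\bar\eta)$. It exceeds $L^*=\mathbf E\min(\eta,1-\eta)$ by at most

$$\mathbf E|\eta(X)-\bar\eta(W)|\le\mathbf E|\eta(X)-\eta(X')|.\tag{4.1}$$

The Bayes rule for $(W,Y)$ is $\mathbf 1_{\{f>0\}}$, where $f(\theta)=\mathbf E[(2Y-1)K(\theta-\Theta(X))]$. Our prediction is $\mathbf 1_{\{f_n(W)>0\}}$, where $f_n=n^{-1}\sum_i(2Y_i-1)K_i$. Its additional error is the integral of $|f|$ over the set where the two rules disagree, and this is at most $\int|f_n-f|$. Since $|\kappa|\le1$, each $\xi\in\Omega$ contributes at most $\delta_0+\delta_1/\sqrt n$ to $\mathbf E\int|f_n-f|$. ■

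We shall need three bounds on $\Omega$. By comparison of volumes, a ball of radius $\lambda\sqrt D$ in $\mathbb R^D$, with $\lambda\ge1$, contains at most $(C\lambda)^D$ integer points. Hence

$$\log|\Omega|\le C\sum_{\nu\le J}m_\nu\log(e/h_\nu).\tag{4.2}$$

For $\xi\in\Omega$, write $\xi\cdot\Theta(x)=\sum_\nu\langle u_\nu,x\rangle$ with $u_\nu=A^{-1}m_\nu^{\gamma+1/2}\sum_k\xi_{\nu k}\psi_{\nu k}$. Then

$$\|u_\nu\|_2\le Cm_\nu^{\gamma+1}/h_\nu,\qquad\sup_{x\in\mathcal H}|\langle u_\nu,x\rangle|\le|\xi_\nu|_1\le Cm_\nu/h_\nu.\tag{4.3}$$

The record is used only through the statistics $S_j(u)=u(T_j)Z_j$, $j\le p$. Given $X$, they are independent and satisfy, with $C_0=2$,

$$\mathbf E[S_j(u)|X]=\langle u,X\rangle,\qquad\mathbf E\big[|S_j(u)|^2\big|X\big]\le C_0\|u\|_2^2.\tag{4.4}$$

**Lemma 4.3** *Let $(\pi_k)$ be the Poisson distribution with mean $p/4$. For complex $u\in L_2(\Xi)$, put*

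$$G(u)=\sum_{k=0}^p\pi_k\prod_{j=1}^k\Big(1+\frac{4S_j(u)}p\Big),\qquad\Gamma=\exp\Big(\operatorname{Re}\langle u,X\rangle+\frac{2C_0\|u\|_2^2}p\Big).$$

*Then $\mathbf E[|G(u)|^2|X]\le\Gamma^2$ and $|\mathbf E[G(u)|X]-e^{\langle u,X\rangle}|\le\Gamma e^{-p/4}$.*

**Proof** Given $X$, each factor has mean $a=1+4\langle u,X\rangle/p$ and second absolute moment at most

$$B^2=1+8\operatorname{Re}\langle u,X\rangle/p+16C_0\|u\|_2^2/p^2.$$

Since $\sum_{k\ge0}\pi_kB^{2k}=\Gamma^2$, the first claim follows from the Cauchy–Schwarz inequality.

Next, $\sum_{k\ge0}\pi_ka^k=e^{\langle u,X\rangle}$ and $|a|\le B$. The bias is therefore at most $\sum_{k>p}\pi_kB^k\le\Gamma(\sum_{k>p}\pi_k)^{1/2}$. Finally, $\sum_{k>p}\pi_k\le e^{(e-1)p/4-p}\le e^{-p/2}$. ■

The last lemma gives two well separated laws whose records are almost indistinguishable.

**Lemma 4.4** *Let $m$ be admissible, let $\lambda\ge1$ be an integer, and put $t=c_0m\lambda$. There are finitely supported laws $\mu_0,\mu_1$ on $\mathcal H$ whose supports are at $L_1$ distance at least $cm^{-\gamma}/\lambda$, with the following property. For binary or standard Gaussian errors, and any sampling points independent of $X$, the laws $Q_0,Q_1$ of the record satisfy*

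$$\mathrm{TV}(Q_0,Q_1)\le\big(epm^{-2\gamma}/t\big)^{t/2}.\tag{4.5}$$

*Moreover, $Q_0=Q_1$ if $p<c_0m$. For binary errors, $Q_0=Q_1$ as soon as $p<t$.*

**Proof** Let $\mathcal D$ be the binary code and $\mathcal C=\mathcal D^\perp$, so that $|\mathcal C|\le2^{m/10}$. A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. Hence some $y_1\in\mathbb F_2^m$ is at distance more than $m/4$ from $\mathcal C$. Put $y_0=0$.

Let $(\sigma_{kl})$ be uniform on $\{-1,1\}^{m\times\lambda}$. Set $v_k=\lambda^{-1}\sum_l\sigma_{kl}$, and define $P\in\mathbb F_2^m$ by $(-1)^{P_k}=\prod_l\sigma_{kl}$. For $i=0,1$, let $\mu_i$ be the law of $x_v$ given $P\in\mathcal C+y_i$. Two rows of different parities have means at least $2/\lambda$ apart, so (2.1) gives the separation.

With respect to the uniform law, the conditional law of $\sigma$ has density

$$\sum_{y\in\mathcal D}(-1)^{y\cdot y_i}\prod_{k:\,y_k=1}\ \prod_{l=1}^{\lambda}\sigma_{kl}.$$

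Each nonconstant term involves at least $c_0m$ rows and has degree at least $t$. Consequently, $\mu_0$ and $\mu_1$ give the same expectation to any function of fewer than $c_0m$ coordinates of $v$, and to any polynomial in $v$ of degree less than $t$.

Let $Q$ be the law of the record when $X=0$. The likelihood $\mathcal L_x$ with respect to $Q$ is

$$\prod_j\big(1+Z_jx(T_j)\big)\qquad\text{or}\qquad\prod_je^{Z_jx(T_j)-x(T_j)^2/2}.$$

For a given record, $\mathcal L_{x_v}$ depends on at most $p$ coordinates of $v$. In the binary case it is also a polynomial of degree at most $p$. This proves the two cases of equality.

In both models, direct integration gives $\int|\mathcal L_{zx}|^2\,\mathrm dQ\le\exp(p|z|^2\|x\|_\infty^2)$ for $z\in\mathbb C$. For measurable $g$ with $|g|\le1$, consider the entire function

$$\Phi(z)=\iint g\,\mathcal L_{zx}\,\mathrm dQ\ (\mu_0-\mu_1)(\mathrm dx).$$

Its $k$-th Taylor coefficient is the integral, against $\mu_0-\mu_1$, of a polynomial of degree $k$ in $v$. It therefore vanishes for $k<t$. By the Schwarz lemma, $|\Phi(1)|\le2R^{-t}\exp(pm^{-2\gamma}R^2/2)$ for every $R\ge1$.

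Take $R^2=tm^{2\gamma}/p$ and maximize over $g$ to obtain (4.5). If this value of $R$ is less than 1, then (4.5) is trivial. ■

### 4.2 Proof of Theorem 3.1: the upper bound

Put $\tau=(1+\gamma)/2$. For $\gamma\ne1$, this number lies strictly between 1 and $\gamma$. We shall choose a number $M$ and tune the rule so that

$$\rho\le Cr_{n,p},\qquad\Delta\le3e^{-M},\qquad M^{-\gamma}\le Cr_{n,p}.\tag{4.6}$$

The choice involves a small constant $c_*$, which is fixed last. The constants $C_1,\dots,C_5$ do not depend on it.

**The case $\gamma<1$.** Let $M=m_J$ be the largest $m_\nu$ not exceeding

$$c_*\min\Big(p,\ \frac{\ell}{\log(e+\ell^{2\gamma+1}/p)}\Big).$$

If there is none, then $r_{n,p}\ge c$ and any rule will do. Take $h_\nu=(m_\nu/M)^\tau$. Since $\tau>\gamma$, we have $\rho\le CM^{-\gamma}\le Cr_{n,p}$.

Let $\xi\in\Omega$ and $u=\sum_\nu u_\nu$. Since $\tau<1$, summing (4.2) and (4.3) gives, for some $C_1\ge1$,

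$$\log|\Omega|\le C_1M,\qquad|\langle u,X\rangle|\le C_1M,\qquad\|u\|_2\le C_1M^{\gamma+1}.$$

Put $t=\lceil e^2C_1M\rceil$, which is at most $p$ if $c_*$ is small. Form $t$ disjoint groups of $\lfloor p/t\rfloor$ indices, and let $\bar S_1,\dots,\bar S_t$ be the averages of the $S_j(u)$ over these groups. Define

$$e_\xi(O)=\sum_{k=0}^t\frac{\mathrm i^k}{k!}\,\bar S_1\cdots\bar S_k.$$

Its conditional mean is the Taylor polynomial of degree $t$ of $e^{\mathrm i\langle u,X\rangle}$. The bias is thus at most $(C_1M)^{t+1}/(t+1)!\le e^{-t}$. With $\delta_0=e^{-t}$, we get $|\Omega|\delta_0\le e^{-M}$.

By (4.4),

$$\mathbf E[\bar S_k^2|X]\le(C_1M)^2+2C_0C_1^2M^{2\gamma+2}t/p\le t^2B^2,$$

where $B^2=1+2C_0C_1M^{2\gamma+1}/p$. By Minkowski's inequality, we may take $\delta_1=\sum_{k\le t}(tB)^k/k!\le(eB)^t$. For $c_*$ small we have $M\le\ell/4$ and

$$|\Omega|\delta_1\le\exp\big(C_2M\log(e+M^{2\gamma+1}/p)\big)\le n^{1/4}.$$

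This proves (4.6).

**The case $\gamma>1$.** The coarse levels would now require polynomials of too high a degree. We treat them with Lemma 4.3, and reach the fine levels by analytic continuation.

Put $M=c_*\min(p,\ell)$. We may assume that $M\ge1$, since otherwise $r_{n,p}\ge c$. Let $m=m_{\nu_0}$ be the largest $m_\nu$ not exceeding $\min(M,(p/M)^{1/(2\gamma)})$, and set

$$h_\nu=\frac mM\Big(\frac{m_\nu}m\Big)^{\gamma+1/2}\quad(\nu\le\nu_0),\qquad h_\nu=\frac mM\Big(\frac{m_\nu}m\Big)^{\tau}\quad(\nu>\nu_0).$$

Let $J$ be the last index with $h_J\le1$. Then $J\ge\nu_0$ and $h_J\ge2^{-d\tau}$. The terms $m_\nu^{-\gamma}h_\nu$ decrease geometrically on both sides of $\nu_0$, so that

$$\rho\le C\,\frac{m^{1-\gamma}}M\le C\Big(M^{-\gamma}+\frac1M\Big(\frac Mp\Big)^{\frac{\gamma-1}{2\gamma}}\Big)\le Cr_{n,p}.$$

In (4.2), the levels $\nu\le\nu_0$ contribute at most $Cm\log(eM/m)\le CM$. For $\nu>\nu_0$,

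$$m_\nu\log(e/h_\nu)\le m_\nu/h_\nu=M(m/m_\nu)^{\tau-1}.\tag{4.7}$$

Hence $\log|\Omega|\le C_1M$, after enlarging $C_1$. Since $Mm^\gamma\le\sqrt{pM}$, (4.3) gives

$$\|u_\nu\|_2\le C\sqrt{pM}\times\begin{cases}(m_\nu/m)^{1/2}&\text{if }\nu\le\nu_0,\\(m_\nu/m)^{\tau}&\text{if }\nu>\nu_0.\end{cases}\tag{4.8}$$

For $z\in\mathbb C$, define

$$u(z)=\sum_{\nu\le\nu_0}u_\nu+\sum_{\nu_0<\nu\le J}z^{\nu-\nu_0}u_\nu,\qquad F(z)=e^{\mathrm i\langle u(z),X\rangle}.$$

Our target is $F(1)$. Put $R_0=2^{-d\tau-1}<1$ and $R_1=2^{d(\tau-1)/2}>1$. The coarse part of $u(z)$ is real. Therefore (4.3), (4.7) and (4.8) give

$$|F(z)|\le e^{C_2M}\quad(|z|\le R_1),\qquad\|u(z)\|_2^2\le C_2\,pM\quad(|z|=R_0).$$

Thus $F$ can be estimated on the small circle and is controlled on the large one. For an integer $t$, set

$$e_\xi(O)=\frac1{2\pi\mathrm i}\oint_{|z|=R_0}G\big(\mathrm iu(z)\big)\sum_{k=0}^tz^{-k-1}\,\mathrm dz.$$

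With $F(z)$ in place of $G(\mathrm iu(z))$, this integral is the Taylor polynomial of degree $t$ of $F$, evaluated at 1. By Cauchy's estimates, that polynomial differs from $F(1)$ by at most $Ce^{C_2M}R_1^{-t}$. By Lemma 4.3 and Minkowski's inequality, we may therefore take

$$\delta_0=e^{C_3M}\big(R_1^{-t}+R_0^{-t}e^{-p/4}\big),\qquad\delta_1=e^{C_3M}R_0^{-t}.$$

Choose $t=\lceil C_4M\rceil$ with $C_4\log R_1=C_1+C_3+1$. Then

$$\Delta\le e^{-M}+e^{C_5M}\big(e^{-p/4}+e^{-\ell/2}\big),$$

and (4.6) follows on taking $c_*\le1/(4C_5+4)$.

**Conclusion.** Under (A1), Lemma 4.2 and Jensen's inequality give $\mathbf EL_n-L^*\le C\rho^\beta+\Delta$. Since $r_{n,p}$ is bounded, (4.6) shows that this is at most $Cr_{n,p}^\beta$.

Now let $\eta$ be merely measurable. For any $\tilde\eta$ which is Lipschitz for the supremum norm, the fact that $X$ and $X'$ both have law $\mu$ gives

$$\mathbf E|\eta(X)-\eta(X')|\le2\int|\eta-\tilde\eta|\,\mathrm d\mu+C\rho\operatorname{Lip}(\tilde\eta).$$

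Such functions are dense in $L_1(\mu)$, and $\rho,\Delta\to0$ as $n,p\to\infty$. This proves consistency.

If $\gamma=1$, the estimates of Section 3.1 remain true with any $\gamma'<1$ in place of $\gamma$. The first case, with $\gamma'$ close to 1, gives the stated upper bound. ■

### 4.3 Proof of Theorem 3.1: the lower bound

First take $m\asymp\ell$ so large that the ternary code has at least $4n$ words. Let $\mu$ be uniform on the corresponding functions, and draw independent fair signs. With probability at least $1/2$, the query differs from all the training functions. Its sign is then independent of the data. By (2.2),

$$\mathcal R(n,p)\ge c\,\ell^{-\gamma\beta}.\tag{4.9}$$

Next, suppose that the laws of Lemma 4.4 satisfy $\mathrm{TV}(Q_0,Q_1)\le n^{-2}$. Take $\mu=(\mu_0+\mu_1)/2$ and give opposite signs to the two supports. The two ways of doing so have opposite Bayes rules. The corresponding laws of the training data are at total variation distance at most $n\,\mathrm{TV}(Q_0,Q_1)\le1/2$. Under one of them, $\mathbf P\{g_n(X)\ne g^*(X)\}\ge1/4$. By (2.2),

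$$\mathcal R(n,p)\ge c\,\varepsilon^\beta,\qquad\text{where }\varepsilon=m^{-\gamma}/\lambda.$$

We make four choices of $(m,\lambda)$, in which $B$ denotes a large constant.

(a) Take $\lambda=1$ and $m\asymp p$ with $c_0m>p$. Then $Q_0=Q_1$ and $\varepsilon\asymp p^{-\gamma}$.

(b) Take binary errors, the smallest admissible $m$, and $\lambda\asymp p$ with $t>p$. Then $Q_0=Q_1$ and $\varepsilon\asymp1/p$.

(c) Suppose that $\gamma<1$ and $y=\ell^{2\gamma+1}/p\ge1$. Put $\Lambda=\log(e+y)$, so that $\Lambda\le C\ell$. Take $\lambda=1$ and the smallest admissible $m\ge B\ell/\Lambda$. For $B$ large,

$$\frac{tm^{2\gamma}}{ep}\ge\frac{c_0B^{2\gamma+1}y}{e\Lambda^{2\gamma+1}}\ge e^{\Lambda/2}.$$

The bound (4.5) is then at most $e^{-c_0B\ell/4}\le n^{-2}$, and $\varepsilon\asymp(\Lambda/\ell)^\gamma$.

(d) Suppose that $\gamma>1$ and $\ell\le p\le\ell^{2\gamma+1}$. Take the smallest admissible $m\ge(p/\ell)^{1/(2\gamma)}$, and $\lambda=\lceil B\ell/m\rceil$. Then $pm^{-2\gamma}\le\ell$ and $t\ge c_0B\ell$, so (4.5) is at most $n^{-2}$ for $B$ large. Since $m\le C\ell$, we have $\lambda\asymp\ell/m$ and

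$$\varepsilon\asymp\frac{m^{1-\gamma}}\ell\asymp\frac1\ell\Big(\frac\ell p\Big)^{\frac{\gamma-1}{2\gamma}}.$$

For $\gamma<1$, combine (a) and (c), using (4.9) when $y<1$. For $\gamma>1$, combine (4.9), (b) and (d). Outside the range of (d), the middle term of $r_{n,p}$ is bounded by one of the other two. For $\gamma=1$, combine (4.9) and (b). ■

### 4.4 Proof of Theorem 3.2

The bounds (4.9), (a), (c) and (d) hold for Gaussian errors and any sampling points. Choice (b) is not needed under the present assumptions. This gives the lower bound. For uniform points, the upper bound is contained in Theorem 3.1.

Consider the grid. We may assume that $p^{1/d}>\underline\alpha$, since otherwise $r_{n,p}\ge c$. Group the points on each axis into consecutive blocks of between $\underline\alpha+1$ and $2\underline\alpha+1$ points. Tensor Lagrange interpolation on the resulting boxes defines a linear map $Iz=\sum_jz_j\phi_j$. The $\phi_j$ are uniformly bounded, and their supports have volume at most $C/p$ and bounded overlap. Writing $Ix$ for the interpolant of $x\in\mathcal H$, we get

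$$\|Ix-x\|_\infty\le Cp^{-\gamma},\qquad\sum_j|\langle u,\phi_j\rangle|^2\le C\|u\|_2^2/p.$$

Both tunings of Section 4.2 have $m_J\le M\le p$. We may therefore define $\Theta(x)$ from the coefficients of $Ix$. After enlarging $A$, its coordinates still lie in $[-1,1]$ and (3.1) still holds.

Let $Z\in\mathbb R^p$ be the vector of recorded values. Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_p$ in $\mathbb R^p$, with average $\bar\zeta$, and put $Z^{(j)}=Z+\sqrt p\,(\zeta_j-\bar\zeta)$. Given $X$, these vectors are jointly Gaussian and uncorrelated, hence independent. Each has the same mean as $Z$, and covariance $p$ times the identity.

The statistics $S_j(u)=\langle u,IZ^{(j)}\rangle$ thus satisfy (4.4), with $IX$ in place of $X$ and a larger $C_0$. Section 4.2 now applies unchanged. ■

### 4.5 Proof of Theorem 3.3

(i) For a law $P$ of $(X,Y)$ satisfying (A1), define the finite arrays

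$$a_P(\xi,y)=\mathbf E\big[\mathbf 1_{\{Y=y\}}e^{\mathrm i\xi\cdot\Theta(X)}\big],\qquad\hat a(\xi,y)=\frac1n\sum_{i=1}^n\mathbf 1_{\{Y_i=y\}}e_\xi(O_i),$$

indexed by $\Omega\times\{0,1\}$. Choose $P_n=(\mu_n,\eta_n)$ satisfying (A1) and minimizing $|a_{P_n}-\hat a|_1$ to within $e^{-M}$. The choice can be made measurably, from a countable family whose arrays are dense. For the true law $P$, put $\Delta_n=|a_{P_n}-a_P|_1$. Then

$$\mathbf E\Delta_n\le4\Delta+e^{-M}\le Cr_{n,p}.$$

Condition on the data, and mark with a tilde the variables drawn under $P_n$. The densities of $(W,Y)$ and $(\tilde W,\tilde Y)$ differ by at most $\Delta_n$ in $L_1$. Couple $W$ and $\tilde W$ so that they differ with probability at most $\Delta_n$, and then draw $X$ and $\tilde X$ from their conditional laws. As in Lemma 4.2,

$$\mathcal W(\mu_n,\mu)\le\mathbf E\|X-\tilde X\|_\infty\le C\rho+2\Delta_n.$$

The bound on the densities also gives $\mathbf E|\bar\eta(W)-\bar\eta_n(\tilde W)|\le3\Delta_n$, where $\bar\eta_n$ is the regression function of $\tilde Y$ on $\tilde W$. Applying (4.1) under both laws, we obtain $\mathbf E|\eta(X)-\eta_n(\tilde X)|\le C\rho^\beta+3\Delta_n$. Since $\eta_n$ is Hölder,

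$$\int|\eta_n-\eta|\,\mathrm d\mu\le C(\rho+\Delta_n)^\beta+3\Delta_n.$$

Taking expectations proves the two upper bounds.

The second bound is optimal by Theorem 3.1, because the rule $\mathbf 1_{\{\eta_n>1/2\}}$ has excess error at most $2\int|\eta_n-\eta|\,\mathrm d\mu$.

For the first bound, take $\eta=1/2$. In each of the cases (a)–(d), we have $\mathcal W(\mu_0,\mu_1)\ge c\varepsilon$, while the laws of the data are within $1/2$ in total variation. This gives the lower bound $c\varepsilon$.

It remains to obtain the term $\ell^{-\gamma}$. Form $2n$ disjoint pairs among the functions used for (4.9), and let $\mu$ be uniform on one randomly selected member of each pair. At least $n$ pairs are not represented in the sample. Reversing the selection in the unrepresented pairs leaves the joint law of $\mu$ and the data unchanged, and moves $\mu$ by at least $c\ell^{-\gamma}$. The triangle inequality concludes.

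(ii) Estimate each coefficient $\langle\psi_{\nu k},X\rangle$, $\nu\le J'$, of the query by the average of the $q$ statistics $S_j(\psi_{\nu k})$. Project the resulting function onto the closed convex set $\mathcal H$ in $L_2$, and call the projection $\hat X$. By (4.4),

$$\mathbf E\|\hat X-X\|_2^2\le C\big(m_{J'}/q+m_{J'}^{-2\gamma}\big).$$

Take $m_{J'}\asymp q^{1/(2\gamma+1)}$. Since $\eta_n$ satisfies (A1) and $s\le2$, the prediction $\mathbf 1_{\{\eta_n(\hat X)>1/2\}}$ has excess error at most

$$2\,\mathbf E|\eta_n(\hat X)-\eta(X)|\le Cr_{n,p}^\beta+Cq^{-\beta\gamma/(2\gamma+1)}.$$

Conversely, all the lower bounds of Section 4.3 hold with binary errors, for which a record can be simulated from the exact query. The bound $cr_{n,p}^\beta$ therefore persists.

Finally, apply Lemma 4.4 with $q$ in place of $p$, with $\lambda=1$, and with $m\asymp q^{1/(2\gamma+1)}$ so large that $\mathrm{TV}(Q_0,Q_1)\le1/2$. Take $\mu=(\mu_0+\mu_1)/2$, with opposite signs on the two supports. Even when this distribution is known, any decision based on the record of the query differs from $g^*(X)$ with probability at least $1/4$. By (2.2), its excess error is at least $cq^{-\beta\gamma/(2\gamma+1)}$. ■
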